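# The Episode Complexity of Stationarity under Gaussian Parameter Exploration Is Θ(ε⁻³) in Every Fixed Dimension d ≥ 27

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how far Newton-type methods, or any others, can reduce the worst-case number of episodes in policy search with Gaussian parameter exploration, fixed isotropic variance and bounded returns. Hessian-aided and variance-reduced methods find an ε-stationary point in O(ε⁻³) episodes. Matching lower bounds were available for abstract oracles, but not for a learner that observes trajectories of a Markov Decision Process (MDP). We prove that Ω(ε⁻³) episodes are necessary in every dimension d ≥ 27, even if the MDP is deterministic and the learner acts arbitrarily. If the output must also not lose more than one tenth of the return range relative to the initial policy, Ω(√d ε⁻³) episodes are necessary for 14 ≤ d ≤ ε⁻². For linear Gaussian action exploration with bounded features and fixed action dimension at least 27, we also obtain the tight dependence on the horizon.**

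## I. Introduction

Policy-gradient methods tune a controller from the returns of trial episodes. Since trials are expensive and the expected return is not concave, these methods are commonly compared by the number of episodes they need to make the gradient smaller than ε.

In Policy Gradients with Parameter-based Exploration (PGPE, [1]) the controller can be deterministic, and its parameters are drawn once per episode from an upper-level distribution. Manganini, Pirotta, Restelli and Bascetta [2] observed that this structure gives the Hessian as easily as the gradient, and built a Newton method on it. With a Gaussian distribution, one episode in fact gives unbiased estimates of the derivatives of every order. Their analysis bounds the cost of one Hessian estimate. It leaves open how many episodes such information can save over a whole optimization.

Later work supplied upper bounds. Plain policy gradient has rate ε⁻⁴ [3]. Hessian corrections [4]–[6] and importance weighting [7], [8] improve it to ε⁻³, and [7] also treats PGPE. The evidence that this rate is optimal comes from generic stochastic optimization [9], [10], where the hard instances use specially designed noise in a dimension that grows polynomially with 1/ε.

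Those results do not transfer directly to an MDP. The learner knows its own policy, so one trajectory is informative about the objective at every parameter. The closest result is by Paczolay et al. [8], who obtain Ω(ε⁻³) in a black-box model that reveals only rewards and scores. They point out that this does not establish a lower bound when trajectories are observed. The information-theoretic bounds in [11], [12] concern a different criterion, the optimality gap.

Here we prove the lower bound for observed trajectories, in the fixed-variance Gaussian setting of [2] and with only 27 parameters. Thus the exponent reached with the Hessian cannot be improved by higher derivatives, baselines, sample reuse or a different sampling scheme.

The proof starts from a hidden ascending path, a classical device for local search and for stationary points with exact oracles [13]–[15]. A path alone does not make noise costly: once it stands high above its surroundings, rough estimates suffice to follow it. We therefore surround it with nested terraces on doubly exponential scales. An averaging argument then shows that a learner with too few episodes fails to get past some point of the path.

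Section II defines the problem. Section III recalls the upper bound and states the main theorem. Section IV builds and analyzes the hard landscape, and Section V turns it into MDPs.

## II. Preliminaries

We consider episodic MDPs with continuous actions and measurable rewards, transitions and controllers. Norms are Euclidean for vectors and spectral for matrices.

**Assumption II.1.** *The return $Y$ of every episode lies in $[0,1]$.*

Any bounded return, discounted or not, can be rescaled in this way.

### A. Policy Gradient

A linear Gaussian policy with horizon $H$ plays $u_h=\Phi(x_h)\rho+\sigma\xi_h$ in state $x_h$. Here $\xi_h\sim\mathcal N(0,I_d)$, and the known feature matrices satisfy $\|\Phi(x)\|\le1$. Let $\mathcal J(\rho)=\mathbb E Y$. If $\rho$ is measured in units of $\sigma/\sqrt H$, differentiating the trajectory density gives

$$\nabla\mathcal J=\mathbb E[YS],\qquad \nabla^2\mathcal J=\mathbb E[Y(SS^{\mathsf T}-A)],\tag{1}$$

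where $S=H^{-1/2}\sum_h\Phi(x_h)^{\mathsf T}\xi_h$ and $A=H^{-1}\sum_h\Phi(x_h)^{\mathsf T}\Phi(x_h)$.

### B. PGPE

Let $f(\theta)$ be the expected return of the controller with parameters $\theta\in\mathbb R^d$. No continuity of $f$ is assumed. The PGPE objective is

$$\mathcal J(\rho)=\mathbb E f(\rho+\sigma\xi),\qquad \xi\sim\mathcal N(0,I_d).$$

We choose units in which $\sigma=1$. Then (1) holds with $S=\xi$ and $A=I$, which is the Gaussian case of the Hessian formula in [2].

A *learner* knows the controller class but not the MDP. It runs at most $N$ episodes, choosing actions in any adaptive, randomized way and observing the whole trajectories. It then outputs $\hat\rho$. Computation is unrestricted.

Let $N^*(d,\varepsilon)$ be the least $N$ for which some learner achieves

$$\|\nabla\mathcal J(\hat\rho)\|\le\varepsilon$$

with probability at least $1/2$ on every problem satisfying Assumption II.1. A stationary point can be a useless controller, so we also define $N^+(d,\varepsilon)$, for which success additionally requires

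$$\mathcal J(\hat\rho)\ge\mathcal J(0)-1/10.$$

Clearly $N^*\le N^+$.

## III. Second Order PGPE and Its Limit

The upper bound uses normalized Hessian-corrected momentum, which is due to [5], [6], [16]. We include a proof to track the dimension and to cover unbounded Gaussian scores.

**Lemma III.1.** *Consider either setting of Section II, in the units of (1), and let $\varepsilon\le1$. Then $O(d\varepsilon^{-3})$ episodes suffice to meet both success conditions with probability at least $1/2$.*

*Proof.* If $X$ is a centered Gaussian vector whose covariance has trace at most $\tau$, then

$$\mathbb E\|s+X\|^4\le\|s\|^4+6\tau\|s\|^2+3\tau^2.$$

Apply this successively to the increments of $S$ and of $\langle S,v\rangle$, for a unit vector $v$. We get

$$\mathbb E\|S\|^2\le d,\quad \mathbb E\|S\|^4\le3d^2,\quad \mathbb E\langle S,v\rangle^2\le1,\quad \mathbb E\langle S,v\rangle^4\le3.$$

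Hence $\|\nabla^2\mathcal J\|\le1$. The one-episode estimates $\hat g(\rho)=YS$ and $\hat h(\rho,v)=Y(SS^{\mathsf T}-A)v$ have second moments at most $d$ and $8d$.

Set $\eta=\varepsilon^2/(1680^2d)$ and $\rho_0=0$. Let $g_0$ be the average of $\lceil1/\eta\rceil$ gradient estimates. With $v_n=g_n/\|g_n\|$ (any unit vector if $g_n=0$) and $U_n$ uniform on $[0,1]$, use two fresh episodes to update

$$\rho_{n+1}=\rho_n+\eta v_n,$$
$$g_{n+1}=(1-\eta)\big(g_n+\eta\hat h(\rho_n+U_n\eta v_n,v_n)\big)+\eta\hat g(\rho_{n+1}).$$

The error $e_n=g_n-\nabla\mathcal J(\rho_n)$ is multiplied by $1-\eta$ and receives conditionally centered noise of variance at most $9d\eta^2$. By induction, $\mathbb E\|e_n\|^2\le9d\eta$. Moreover,

$$\mathcal J(\rho_{n+1})\ge\mathcal J(\rho_n)+\eta\|\nabla\mathcal J(\rho_n)\|-\eta\big(2\|e_n\|+\eta/2\big),$$

and the last bracket has mean at most $7\sqrt{d\eta}=\varepsilon/240$.

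Output a uniformly chosen iterate among the first $\lceil5/(\varepsilon\eta)\rceil$. Summing the inequality gives $\mathbb E\|\nabla\mathcal J(\hat\rho)\|\le\varepsilon/4$ and $\mathbb E(\mathcal J(0)-\mathcal J(\hat\rho))_+\le1/40$. By Markov's inequality each condition fails with probability at most $1/4$. ∎

The main result is that the exponent is optimal.

**Theorem III.2.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$:*

*(a) if $d\ge27$, then $\;c\,\varepsilon^{-3}\le N^*(d,\varepsilon)\le Cd\,\varepsilon^{-3}$;*

*(b) if $d\ge14$, then $\;c\min\{\sqrt d,\varepsilon^{-1}\}\,\varepsilon^{-3}\le N^+(d,\varepsilon)\le Cd\,\varepsilon^{-3}$.*

*Both lower bounds hold already for deterministic one-step MDPs with the controller $u=\theta$.*

The upper bounds are Lemma III.1. The next two sections prove the lower bounds.

## IV. A Hard Landscape

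Fix an integer $k\ge13$, and write points of $\mathbb R^{1+k}$ as $p=(t,x)$. Set $\delta=10^{-3}$ and $D=400$. Let $M$ be a sufficiently large power of two, and let $T\ge T_0(M)$ be real. The constants $M$ and $T_0$ do not depend on $k$.

### A. Construction

For $j\ge0$ define

$$L_j=M^{2^j},\qquad \ell_j=2^{-j-3}L_j,\qquad w_j=\delta4^{-j}L_j/32.$$

The *blocks* of level $j$ are the intervals $I_{j,i}=(iL_j,(i+1)L_j]$, $i\ge0$. For $i\ge1$, the *ramp* of $I_{j,i}$ is $(iL_j,iL_j+\ell_j]$. For $j\ge1$ the ratio $\ell_j/L_{j-1}$ is an integer and is at least 16. A block is therefore either inside a ramp of higher level or disjoint from it.

Set $Z_{j,0}=0$. For $i\ge1$, let the vectors $Z_{j,i}$ be independent and uniform on $[-w_j/\sqrt k,w_j/\sqrt k]^k$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so for $i\ge1$

$$\|Z_{j,i}\|\le w_j,\qquad \sup_y\mathbb P(\|Z_{j,i}-y\|\le s)\le(3s/w_j)^k.\tag{2}$$

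Let $\Gamma_j(t)=0$ for $t\le L_j$. On the ramp of $I_{j,i}$ it moves linearly from $Z_{j,i-1}$ to $Z_{j,i}$, and it is constant on the rest of the block. The hidden path is $\Gamma=\sum_j\Gamma_j$. Since $\Gamma_j$ has speed at most $\delta2^{-j-1}$, the path is $\delta$-Lipschitz and $\|\Gamma(t)\|\le\delta|t|$.

Put

$$r(p)=\|x-\Gamma(t)\|,\qquad \psi(r)=\cosh r-1,\qquad h(t)=\min\{2t,\,t,\,3T-2t\}.$$

The landscape has three kinds of components.

- The *ridge* is $K(p)=h(t)-\psi(r(p))$.
- The *background* is $B(p)=-\|p\|-D$.
- A block $I_{j,i}$ with $i,j\ge1$ carries a *terrace* if it is not inside a ramp of higher level and $a:=iL_j+\ell_j<T$. With $\omega(t)=\min\{(t-a)/8,L_{j-1}\}$, the terrace equals $2a-t-D$ on the closed set
$$\Omega=\{(t,x):a\le t\le\min\{(i+1)L_j,T\},\ \|x-\Gamma(a)\|\le\omega(t)\},$$
and $-\infty$ elsewhere.

Let $F$ be the maximum of these finitely many components.

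During a terrace of level $j$, only $\Gamma_0,\dots,\Gamma_{j-1}$ move. Hence

$$\|\Gamma(t)-\Gamma(a)\|\le\min\Big\{\delta(t-a),\,2\sum_{l<j}w_l\Big\}\le8\delta\,\omega(t).\tag{3}$$

Every terrace is at most $h(t)-D$, and its set $\Omega$ lies in $\{0<t\le T,\ \|x\|\le t/8\}$. With $m(p)=\max\{h(t),B(p)\}$ we obtain

$$m(p)-\psi(r(p))\le F(p)\le m(p)\le\min\{t,T\}.\tag{4}$$

If $K(p)>B(p)$, then $-1\le\psi(r)-r<h(t)+(1+\delta)|t|+D$. For large $T$ this forces $|t|\le3.1T$ and $r\le T/2$. Consequently

$$F(p)=B(p)\ \text{ for }\|p\|\ge4T,\qquad 0\le F-B\le6T.\tag{5}$$

### B. Absence of other stationary points

We say that a measurable function $G$ on $\mathbb R^n$ *climbs at $p$ with constant $C_0$* if there are $R\ge1/2$, a unit vector $v$ and a number $m$ such that:

1. $G(q+sv)\ge G(q)+s/5$ whenever $s\ge0$ and both points lie within distance $R$ of $p$;
2. $|G(q)-m|\le C_0\exp(12\max\{R,\|q-p\|\})$ for all $q$.

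Climbing survives Gaussian smoothing, even when $G$ is discontinuous.

**Lemma IV.1.** *For each $C_0$ there is $\beta_0\in(0,1)$, independent of $n$, with the following property. Let $\beta=\beta_0/\sqrt n$ and $\zeta\sim\mathcal N(0,\beta^2I_n)$. If $G$ climbs at $p$ with constant $C_0$, then $\|\nabla_p\mathbb E G(p+\zeta)\|\ge1/10$.*

*Proof.* Let $\varphi$ be the density of $\zeta$, and $\varphi_R$ its value at radius $R$. Split it into $\varphi_1=(\varphi-\varphi_R)_+$ and $\varphi_2=\min\{\varphi,\varphi_R\}$. Restricting the integral to $\|\zeta\|\le1/4$ gives, for small $\beta_0$,

$$\int\varphi_1\ge(1-e^{-3/(32\beta_0^2)})(1-16\beta_0^2)\ge3/4.$$

Condition 1 then yields $\partial_v(G*\varphi_1)(p)\ge3/20$. Indeed, in an increment of length $s$, the boundary layer of width $s$ contributes only $O(s^2)$.

The gradient of $\varphi_2$ vanishes inside the ball. By condition 2 and the Cauchy–Schwarz inequality,

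$$|\partial_v(G*\varphi_2)(p)|\le\frac{C_0}{\beta}\Big(\mathbb E\big[e^{24\|\zeta\|};\|\zeta\|>1/2\big]\Big)^{1/2}.$$

If $\beta^2\le1/384$, then $24\|\zeta\|\le\|\zeta\|^2/(4\beta^2)-1/(32\beta^2)$ on this event. Since $\mathbb Ee^{\|\zeta\|^2/(4\beta^2)}=2^{n/2}$, the right side above is at most

$$C_0\sqrt n\,\beta_0^{-1}\,2^{n/4}e^{-n/(64\beta_0^2)}.$$

For small $\beta_0$ this is below $1/20$ for all $n$. ∎

Call $\{p:|t-T|<1,\ r(p)\le5\}$ the *summit*. Its points satisfy $\|x-\Gamma(T)\|\le6$.

**Lemma IV.2.** *For every realization, $F$ climbs at every $p$ outside the summit, with $C_0=2$, $R=\max\{1/2,r(p)/10\}$ and $m=m(p)$.*

*Proof.* The functions $m(\cdot)$ and $r(\cdot)$ are 2-Lipschitz, and $r(p)\le10R$. Thus condition 2 follows from (4). For condition 1, it suffices to check each component that is maximal somewhere in the ball. Let $q=(t',x')$ range over the ball.

*Case $r(p)\le5$.* Take $v=(1,0)$ if $t<T$, and $v=(-1,0)$ otherwise. On the ball $r(q)\le6$, so $K\ge h-201$ and no terrace is maximal. The slope of $K$ along $v$ is at least $1-\delta\sinh6>1/2$.

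If $B\ge K$ at some $q$, then $h(t')+|t'|\le-199$, so $t'\le-199$ or $t'\ge3T+199$. In that case, throughout the ball, $\|x'\|\le6+\delta|t'|\le|t'|$ and $v$ decreases $|t'|$. The slope of $B$ is then at least $1/\sqrt2$.

*Case $r:=r(p)>5$.* Let $u=(\Gamma(t)-x)/r$. Let $\iota=1$ if $t\ge0$, and $\iota=-1$ otherwise. We prove a slope of at least $1/4$ along $\bar v=(-\iota,u/2)$, which suffices because $\|\bar v\|<5/4$.

We have $\|\Gamma(t')-x'-ru\|\le(1+\delta)r/10$. So $r(q)\ge0.89r$, and the angle between $u$ and $\Gamma(t')-x'$ is below $6^\circ$. If $\iota t'<0$, then $|t'|\le r/10$ and $\|x'\|\ge0.88r$. Therefore

$$\iota t'<0\ \Longrightarrow\ |t'|\le\|x'\|/8.\tag{6}$$

The ridge has slope at least $-2+\sinh(4.4)(0.495-\delta)>1$.

The background has slope $(\iota t'-\langle x',u\rangle/2)/\|q\|$. If $\|x'\|\le|t'|$, then $\iota t'=|t'|$ by (6), and the slope is at least $1/(2\sqrt2)$. Otherwise $\|\Gamma(t')\|\le\delta\|x'\|$, so the angle between $u$ and $-x'$ is below $7^\circ$. By (6), the slope is then at least $(0.495-0.125)/\sqrt2>1/4$.

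Consider a terrace. If $t<0$, its set $\Omega$ misses the ball, by (6). If $t\ge0$, its value increases at rate 1 along $\bar v$, and we must show that the motion does not leave $\Omega$ inside the ball. Let $q\in\Omega$. Since $r(q)>0$, we have $t'>a$. A short move can therefore leave $\Omega$ only if $\|x'-\Gamma(a)\|=\omega(t')$. In that situation, (3) shows that the angle between $u$ and $\Gamma(a)-x'$ is below $7^\circ$. The distance $\|x'-\Gamma(a)\|$ then decreases at rate at least $0.49$, while $\omega$ decreases at rate at most $1/8$. So short moves stay in $\Omega$. As $\Omega$ is closed, the whole segment does. ∎

### C. Cuts

We next find many positions beyond which the landscape is almost invisible. A *cut* is a multiple $e$ of $L_1$ in $(0,T/2]$ such that, for every $j\ge2$, the block $I_{j,i}$ containing $e$ satisfies

$$e\le(i+1)L_j-L_{j-1},\qquad\text{and}\qquad e>iL_j+2\ell_j\ \text{ if }i\ge1.\tag{7}$$

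At level $j$, these conditions exclude fractions at most $1/L_{j-1}$ and $2^{-j-2}$ of the candidates. Hence the set $\mathcal E$ of cuts has at least $T/(8L_1)$ elements.

Fix a cut $e$. Its *key* $Z$ is the vector of the level-0 block $(e-L_0,e]$. Its *past* $\mathcal P$ consists of the vectors $Z_{j,i}$ with $iL_j<e$, except the key.

Let $U_e$ be the maximum of $B$ and the terraces of the blocks with $iL_j<e$. By (7), these terraces have $a\le e-L_0$, so $U_e$ is determined by $\mathcal P$. Define the truncated landscape

$$F_e=\max\{K,U_e\}\ \text{ for }t\le e,\qquad F_e=U_e\ \text{ for }t>e.$$

It depends only on $(\mathcal P,Z)$. Also $B\le F_e\le F$, with $F_e=F$ for $t\le e$.

**Lemma IV.3.** *There are a constant $C_M$, depending only on $M$, and deterministic functions $\kappa_e(t)\ge0$ with $\sum_{e\in\mathcal E}\kappa_e(t)\le M^{-k/40}$, such that the following hold for every cut $e$ and every $p=(t,x)$.*

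*(a) $\mathbb E[(F(p)-F_e(p))^2\mid\mathcal P]\le\kappa_e(t)$.*

*(b) $\mathbb P(\|x-\Gamma(T)\|\le6\mid\mathcal P)\le M^{-0.95k}$.*

*(c) Let $F_e^{(i)}$ be obtained by replacing coordinate $i$ of the key by any admissible value. Then*

$$\sum_{i=1}^k\big(F_e(p)-F_e^{(i)}(p)\big)^2\le\frac{C_M}{k}\,\mathbf 1\{e-L_0<t\le e\}.$$

*Proof.* For $t\le e-L_0$, the differences in (a) and (c) vanish. Let $t>e-L_0$, and let $j\ge0$ be the least integer such that $t$ and $e$ share a block of level $j+1$. Thus $j=0$ exactly when $t\le e$.

*A floor under the path.* We claim that for every $l\ge j$,

$$r(p)\le L_l/2\ \Longrightarrow\ U_e(p)\ge t-4L_{l+1}.\tag{8}$$

Let $I_{l+1,i}$ be the common block. If $i=0$, then $t\le L_{l+1}$, and (8) follows from $B(p)\ge-(1+\delta)t-r(p)-D$.

If $i\ge1$, then $t\le2iL_{l+1}<2e\le T$. By (7), $e$ lies in no ramp of level at least 2, so the block carries a terrace. We have $t-a\ge8L_l$. For $l\ge1$ this follows from (7), and for $l=0$ from $t-a\ge L_1-\ell_1-L_0$. Thus $\omega(t)=L_l$, and (3) places $p$ on the terrace. Its value there is $t-2(t-a)-D$, which proves (8).

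Put $\lambda_l=\ln(10L_{l+1})$. Then

$$K(p)\ge U_e(p)\ \Longrightarrow\ r(p)\le\lambda_j.\tag{9}$$

To see this, take the least $l\ge j$ with $r(p)\le L_l/2$. By (8), $\psi(r(p))\le4L_{l+1}$, so $r(p)\le\lambda_l$. If $l>j$, the inequality $\lambda_l\le L_{l-1}/2$ contradicts minimality.

*Parts (a) and (b).* Set $\kappa_e(t)=0$ for $t\le e$, and suppose that $t>e$. A terrace that contains $p$ and is omitted from $U_e$ has level at most $j$. By (3) and (9), $F(p)\ne F_e(p)$ therefore requires $r(p)\le2L_{j-1}$. By (4) and (8), the difference is at most $4L_{j+1}$. We bound its probability in two cases.

Suppose first that $t$ is outside the ramp of its level-$j$ block. Then $\Gamma_j(t)$ is a random vector outside the past. By (2),

$$\mathbb P(r(p)\le2L_{j-1}\mid\mathcal P)\le(6L_{j-1}/w_j)^k.$$

Suppose instead that $t$ is in that ramp. No terrace of lower level is present at $t$, and a terrace of level $j$ can contribute only the point $(a,\Gamma(a))$. Hence $F(p)\ne F_e(p)$ requires $r(p)\le\lambda_j$. Now $\Gamma_{j-1}(t)$ is a convex combination of two consecutive vectors of level $j-1$, both random and outside the past. For $j=1$, the earlier one is the key or a later vector. For $j\ge2$, this follows from the first condition in (7). One coefficient is at least $1/2$, so

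$$\mathbb P(r(p)\le\lambda_j\mid\mathcal P)\le(6\lambda_j/w_{j-1})^k.$$

For large $M$, both bounds are at most $L_{j-1}^{-0.95k}$, for all $j\ge1$. Both radii exceed 6, so taking $t=T$ proves (b). Part (a) holds with

$$\kappa_e(t)=16L_{j+1}^2L_{j-1}^{-0.95k}.$$

For a given $t$, at most $L_{j+1}/L_1$ cuts have a given value of $j$. Since $L_{j+1}=L_{j-1}^4$ and $12-0.95k\le-k/40$ for $k\ge13$,

$$\sum_e\kappa_e(t)\le\frac{16}{L_1}\sum_{j\ge1}L_{j-1}^{12-0.95k}\le M^{-k/40}.$$

*Part (c).* The key affects $F_e$ only when $e-L_0<t\le e$, and only through $y=x-\Gamma(t)$. Replacing coordinate $i$ changes $y_i$ by at most $2w_0/\sqrt k$. If $\|y\|>\lambda_0+2w_0$, then by (9) the value remains $U_e(p)$.

Otherwise all the radii involved are at most $\lambda_0+4w_0$. On this range $\psi(r)$ is a Lipschitz function of $r^2$. The change in $\|y\|^2$ is at most $(2w_0/\sqrt k)(2|y_i|+2w_0/\sqrt k)$. The squares of these changes sum to at most $32w_0^2(\|y\|^2+w_0^2)/k$. ∎

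### D. The cost of finding the summit

A *probe* chooses $p$, $b\in[1/4,3/4]$ and $\alpha$ with $|\alpha|\le1/(40T)$. It observes a fresh Bernoulli variable with mean $b+\alpha(F-B)(p)$. By (5), this mean lies in $[0.1,0.9]$, and the same is true with $F_e$ in place of $F$. If two such landscapes differ by $\Delta$ at $p$, the Kullback–Leibler divergence between the observations is at most

$$\alpha^2\Delta^2/0.09\le\Delta^2/T^2.\tag{10}$$

We use the chain rule, Pinsker's inequality, and Fano's inequality in the form

$$\mu(\mathcal A)\le\frac{\mathrm{KL}(\mu\|\nu)+\ln2}{\ln(1/\nu(\mathcal A))};$$

see [17]. The coordinatewise comparison in the second step below is the usual Assouad argument, as used for derivative-free optimization in [18].

**Theorem IV.4.** *There is a universal $c_1>0$ such that any adaptive, randomized procedure making $N\le c_1k^2T^3$ probes outputs $\hat x$ with $\|\hat x-\Gamma(T)\|\le6$ with probability at most $3/10$.*

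*Proof.* By conditioning on its seed, we may assume that the procedure is deterministic.

*Choosing a cut.* For a probe with first coordinate $t$, charge each cut $e$ the amount

$$\mathbf 1\{e-L_0<t\le e\}+M^{k/40}\kappa_e(t).$$

Each probe distributes a total charge of at most 2. In every run, at most one tenth of the cuts receive more than

$$n_*=20N/|\mathcal E|\le160L_1c_1k^2T^2.$$

Hence some fixed cut $e$ receives more than $n_*$ with probability at most $1/10$. Modify the procedure so that it stops, with an arbitrary answer, just before this would happen. Its success probability decreases by at most $1/10$.

*Information about the key.* Run the modified procedure on $F_e$, and let $\tau$ be its transcript. Write $Z_i$ for the coordinates of the key, and $Z_{-i}$ for all coordinates but the $i$-th. By their independence,

$$I(Z;\tau\mid\mathcal P)\le\sum_i I(Z_i;\tau\mid\mathcal P,Z_{-i}).$$

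By convexity, the $i$-th term is at most the expected divergence between the transcript laws for $Z$ and for $Z$ with coordinate $i$ resampled. In the chain rule, all these divergences are expectations under the law for $Z$, so we can sum over $i$ probe by probe. By (10) and Lemma IV.3(c), for small $c_1$,

$$I(Z;\tau\mid\mathcal P)\le\frac{C_Mn_*}{kT^2}\le k.\tag{11}$$

*The truncated run misses the rest of the landscape.* Let $p_1,p_2,\dots$ be the probed points. Define

$$X=T^{-2}\sum_n\big(F(p_n)-F_e(p_n)\big)^2,\qquad \mathcal A=\{X>1/50\}\cup\{\|\hat x-\Gamma(T)\|\le6\}.$$

Let $\mu$ be the joint law of $\tau$ and all the vectors $Z_{j,i}$. Let $\nu$ be obtained from $\mu$ by keeping $(\mathcal P,\tau)$ and independently resampling every vector outside the past. The vectors other than $(\mathcal P,Z)$ play no role in the run. Therefore $\mathrm{KL}(\mu\|\nu)=I(Z;\tau\mid\mathcal P)$.

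By Lemma IV.3(a) and the stopping rule, for small $c_1$,

$$\mathbb E_\nu X\le n_*M^{-k/40}/T^2\le k^2M^{-k/40}.$$

Together with Lemma IV.3(b), this gives

$$\nu(\mathcal A)\le50k^2M^{-k/40}+M^{-0.95k}\le e^{-20k}$$

for large $M$ and all $k\ge13$. Fano's inequality and (11) yield $\mu(\mathcal A)\le1/10$.

*Returning to $F$.* Fix all the vectors. Stop the procedure also just before a probe that would make $X$ exceed $1/50$. The event $\mathcal A$ is determined by this stopped run. By (10), the stopped runs on $F$ and on $F_e$ have divergence at most $1/50$, and hence total variation distance at most $1/10$. So $\mathcal A$ has probability at most $2/10$ on $F$. Adding the loss from the first step completes the proof. ∎

## V. Lower Bounds on the Number of Episodes

We now prove the lower bounds of Theorem III.2. In Sections V-A and V-B, an episode consists of one action $\theta$ and a Bernoulli reward with mean $f(\theta)$. Section V-C makes the reward deterministic. Coordinates that $f$ ignores can be added freely, so a lower bound in one dimension holds in all larger ones.

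### A. Stationarity with a return guarantee

Let $d\ge14$ and $k=d-1$. Take $\beta=\beta_0/\sqrt d$ from Lemma IV.1 with $C_0=2$, and set $T=\beta/(800\varepsilon)$. Assume for now that $T\ge T_0$. Define

$$G=\max\{F,-10T\},\qquad f(\theta)=\frac12+\frac{G(\beta\theta)}{40T}.$$

By (5), $G=\max\{B,-10T\}+(F-B)$, so one probe simulates one episode.

Write $p=\beta\rho$. If $\|p\|\ge6T$, then $G\le-5T$ within distance $T$ of $p$. Also $G\ge B$ everywhere. Thus, as $T$ grows, $\mathcal J(\rho)\le3/8+o(1)$ and $\mathcal J(0)\ge1/2-o(1)$, uniformly in $d$. For large $T_0$ we get $\mathcal J(\rho)\le\mathcal J(0)-0.12$.

If $\|p\|<6T$ and $p$ is outside the summit, then $G=F$ on the ball of Lemma IV.2. Truncation preserves condition 2, so $G$ climbs at $p$. Lemma IV.1 gives

$$\|\nabla\mathcal J(\rho)\|\ge\frac{\beta}{400T}=2\varepsilon.$$

A successful output therefore locates the summit. By Theorem IV.4 the learner needs more than

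$$c_1k^2T^3=\Omega(\sqrt d\,\varepsilon^{-3})$$

episodes. The condition $T\ge T_0$ reads $d\le c_2\varepsilon^{-2}$ for a universal $c_2$. For larger $d$, use only $\lfloor c_2\varepsilon^{-2}\rfloor$ coordinates. This number is at least 14 when $\varepsilon_0$ is small.

### B. Stationarity alone

The preceding function is flat far from the origin. Without the return guarantee, minima and saddles must be hidden as well. We start from a periodic function and replace each of its critical points by a copy of the landscape.

Let $d=27$, $k=13$ and $\Lambda=1000T$. Define a $2\Lambda$-periodic $C^1$ function by

$$Q(s)=-\frac{s^2}{20T}\quad(|s|\le\Lambda/2),\qquad Q(s+\Lambda)=-\frac{\Lambda^2}{40T}-Q(s).$$

It satisfies $|Q'(s)|=\operatorname{dist}(s,\Lambda\mathbb Z)/(10T)$.

Every $n\in\mathbb Z^{27}$ has 14 coordinates of equal parity. Choose such a set $S_n$, depending only on $n$ modulo 2. Let $\iota_n=1$ if these coordinates are even, and $\iota_n=-1$ otherwise. For $p\in\mathbb R^{14}$ put

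$$E(p)=F(p)-B(p)+\frac{(10T-\|p\|)_+^2}{20T}.$$

Then $0\le E\le11T$, and $E(p)=0$ for $\|p\|\ge10T$. Let $\chi(s)$ be 1 for $|s|\le100T$, 0 for $|s|\ge200T$, and linear in between. Define

$$G(z)=\sum_{i=1}^{27}Q(z_i)+\sum_{n\in\mathbb Z^{27}}\iota_nE\big((z-\Lambda n)_{S_n}\big)\prod_{i\notin S_n}\chi(z_i-\Lambda n_i).$$

On any ball of radius $T$, at most one term of the second sum is nonzero. Also $|G|=O(T)$, so condition 2 holds with a universal constant whenever $R=T$.

Suppose that some $z_i$ is at distance at least $11T$ from $\Lambda\mathbb Z$. On the ball of radius $T$ around $z$, the term $Q(z_i)$ has a derivative of constant sign and magnitude at least 1. Terms with $i\in S_n$ vanish there, and the others are $0.11$-Lipschitz in $z_i$. Hence $G$ climbs at $z$.

Otherwise $\|z-\Lambda n\|_\infty<11T$ for some $n$. Put $p=(z-\Lambda n)_{S_n}$. On the ball of radius $T$, the function $\iota_nG$ is the sum of

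$$E(p)-\|p\|^2/(20T)\tag{12}$$

and an $O(1)$-Lipschitz function of the other coordinates. There are two subcases.

- If $\|p\|\ge6T$, then (12) is radial on this ball and decreases at rate at least 1. So $\iota_nG$ climbs in direction $-p/\|p\|$.
- If $\|p\|<6T$, then (12) equals $F+D+5T$ on this ball. Unless $p$ is in the summit, Lemma IV.2 gives condition 1 with $R\le T$, and condition 2 up to distance $T$. Beyond that distance, condition 2 follows from $|G|=O(T)$.

Thus $G$ or $-G$ climbs, with a universal constant, at every point outside the copies of the summit. Take the corresponding $\beta$ from Lemma IV.1 and a large universal $C_1$, and set

$$f(\theta)=\frac12+\frac{G(\beta\theta)}{C_1T},\qquad T=\frac{\beta}{20C_1\varepsilon}.$$

For small $\varepsilon_0$ we have $T\ge T_0$. One probe again simulates one episode. Any $\rho$ with $\|\nabla\mathcal J(\rho)\|<2\varepsilon$ determines a point of the summit. Theorem IV.4 now gives the bound $\Omega(\varepsilon^{-3})$.

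### C. Deterministic MDPs

Take a cube outside which $f$ is constant (Section V-A), or a period cube (Section V-B). Divide it into small congruent cells. Given $f$, assign to each cell an independent Bernoulli value whose mean is the value of $f$ at its center. Extending by the constant, or periodically, gives a reward function $\tilde f$. Once drawn, it defines a deterministic MDP with objective $\tilde{\mathcal J}$.

The function $f$ is bounded and continuous almost everywhere. Hence, for each continuous $\phi$ on the cube, $\int(\tilde f-f)\phi\to0$ in probability as the mesh vanishes: given $f$, both its mean and its variance tend to zero.

The Gaussian densities and their gradients, indexed by $\rho$ and periodized in the second case, form a bounded equicontinuous family on the cube. By the Arzelà–Ascoli theorem the convergence is uniform over this family. So for a fine enough mesh, with probability at least $9/10$,

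$$\sup_\rho\|\nabla\tilde{\mathcal J}-\nabla\mathcal J\|\le\varepsilon/2,\qquad \sup_\rho|\tilde{\mathcal J}-\mathcal J|\le0.005.$$

On this event, a successful output for $\tilde f$ still locates the summit. An episode can be simulated by at most one probe, storing the answer for its cell. A learner that succeeds with probability $1/2$ on every deterministic MDP would thus locate the summit with probability at least $4/10$. Theorem IV.4 gives the same lower bounds as before, which completes the proof of Theorem III.2. ∎

### D. Action-based exploration and higher-order oracles

The same instances determine the dependence on the horizon when the noise is injected in the actions.

**Corollary V.1.** *Fix the action dimension $d\ge27$. Consider horizon-$H$ MDPs satisfying Assumption II.1 and the linear Gaussian policies of Section II-A, with any number of parameters. Measure $\rho$ in its original units, and suppose $\sigma\varepsilon/\sqrt H\le\varepsilon_0$. The minimax number of episodes needed to achieve $\|\nabla\mathcal J(\hat\rho)\|\le\varepsilon$ with probability at least $1/2$ is*

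$$\Theta\big(H^{3/2}\sigma^{-3}\varepsilon^{-3}\big),$$

*with constants depending only on $d$.*

*Proof.* In the units of (1) the target accuracy is $\sigma\varepsilon/\sqrt H$, so Lemma III.1 gives the upper bound.

For the lower bound take $\Phi=I$, and let the state record the step number and the sum of the actions. The only reward is paid at the last step and equals $\tilde f(\sqrt H\bar u/\sigma)$, where $\bar u$ is the average action. Under the policy, $\sqrt H\bar u/\sigma\sim\mathcal N(\sqrt H\rho/\sigma,I)$. Each episode reveals one value of $\tilde f$ and nothing else about it. Theorem III.2(a) therefore applies. ∎

There is also a consequence for general stochastic optimization. The objective $\mathcal J$ has bounded derivatives of all orders. Multiplying one return by the Hermite tensors of $\xi$ gives unbiased estimates of all of them, with variances bounded in terms of $d$ and the order. An algorithm that uses this oracle is a particular learner. Hence the $\varepsilon^{-3}$ barrier for stochastic higher-order oracles, proved in growing dimension in [10], already holds on $\mathbb R^{27}$.

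## VI. Conclusions

With bounded returns and fixed isotropic Gaussian parameter exploration, finding an ε-stationary point has minimax cost Θ(ε⁻³) episodes in every fixed dimension d ≥ 27. A known momentum scheme, run with the Hessian estimator of [2], attains this rate. No other use of the trajectories improves it, even in deterministic MDPs.

This is a worst-case statement, and its constants are far from practical values. It does not rule out faster convergence near a well-conditioned optimum, or on structured problems such as the linear-quadratic regulator.

Two questions remain open. One is the smallest dimension in which the exponent equals 3. The other is the exact dependence of $N^+$ on the dimension, which for $14\le d\le\varepsilon^{-2}$ we have placed only between $\sqrt d$ and $d$.

## References

[1] F. Sehnke, C. Osendorfer, T. Rückstieß, A. Graves, J. Peters, and J. Schmidhuber, "Parameter-exploring policy gradients," *Neural Networks*, vol. 23, no. 4, 2010.

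[2] G. Manganini, M. Pirotta, M. Restelli, and L. Bascetta, "Following Newton direction in policy gradient with parameter exploration," in *IJCNN*, 2015.

[3] R. Yuan, R. M. Gower, and A. Lazaric, "A general sample complexity analysis of vanilla policy gradient," in *AISTATS*, 2022.

[4] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi, "Hessian aided policy gradient," in *ICML*, 2019.

[5] S. Salehkaleybar, S. Khorasani, N. Kiyavash, N. He, and P. Thiran, "Momentum-based policy gradient with second-order information," arXiv:2205.08253, 2022.

[6] I. Fatkhullin, A. Barakat, A. Kireeva, and N. He, "Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies," in *ICML*, 2023.

[7] P. Xu, F. Gao, and Q. Gu, "Sample efficient policy gradient methods with recursive variance reduction," in *ICLR*, 2020.

[8] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds," arXiv:2610.03165, 2026.

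[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[10] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, "Second-order information in non-convex stochastic optimization: Power and limitations," in *COLT*, 2020.

[11] L. Cesani, M. Papini, and M. Restelli, "Variance-reduced policy gradient is nearly minimax-optimal," arXiv:2610.13692, 2026.

[12] A. Barua and S. Khodadadian, "Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound," arXiv:2611.28628, 2026.

[13] D. Aldous, "Minimization algorithms and random walk on the d-cube," *Annals of Probability*, vol. 11, no. 2, 1983.

[14] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, no. 1, 1993.

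[15] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *COLT*, 2020.

[16] H. Tran and A. Cutkosky, "Better SGD using second-order momentum," in *NeurIPS*, 2022.

[17] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[18] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *COLT*, 2013.
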